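# Joint Source–Channel Coding at the Phase Transition: The Mutual Information Down to the Constant Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Under certain regularity assumptions, Merhav derived the mutual information *rate* between a source and the channel output for a typical random joint source–channel code. We evaluate the *unnormalized* mutual information, for finite alphabets.

For every source, every channel, and every ensemble with pairwise independent codewords, we compare its expectation with the expected minimum of the source self-information and the channel information density. The difference lies between $-\ln 2$ and $1/e$, and both constants are sharp. When these two random variables are unlikely to be close to each other, we identify the difference as an entropy term due to the coexistence of two phases. For memoryless systems with non-degenerate fluctuations, this yields an explicit expansion with error $o(1)$ at all rates, including the phase transition.

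We then treat the best code. For every discrete memoryless channel and every source, we find its mutual information to within a constant that depends only on the channel. If the channel dispersion is positive and the self-information, centered at $n$ times the capacity, has a limit law on the scale $\sqrt n$, we find it to within $o(1)$. The constant term is then the value of a blocklength-free variational problem. We apply the ensemble formula to the wiretap channel and extend it to multiple access channels with independent sources and codebooks.

## 1. Introduction

Suppose that $N$ fair bits are sent in $n$ uses of a binary symmetric channel (BSC) with crossover probability $\delta\in(0,1/2)$ and capacity $C$. Let the rate be at capacity, in the sense that $N\ln2-nC$ stays bounded. We ask two questions. How much does the output $\mathbf Y$ reveal about the message $\mathbf S$, on average, when the code is drawn uniformly at random? How much can it reveal when the code is the best possible?

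We will see that the two questions have the same answer:
$$
I(\mathbf S;\mathbf Y)=\frac{N\ln 2+nC}{2}-\sqrt{\frac{nV}{2\pi}}+\frac{\ln 2}{2}+o(1),\qquad V=\delta(1-\delta)\ln^2\frac{1-\delta}{\delta}. \tag{1}
$$
There is no logarithmic term, and the constant term is half a bit. For the binary erasure channel (BEC), the two answers also agree, but the half bit is absent. For the Z-channel, the best code beats the capacity-achieving i.i.d. ensemble by a positive constant.

Our starting point is the main theorem of Merhav [1], which builds on the random energy model [2], [3]. It gives $\lim EI(\mathbf S;\mathbf Y)/N$ in the paramagnetic phase, where exponentially many messages dominate the posterior. It assumes that certain entropy functions exist and have smoothness and concavity properties. An error of $o(N)$ cannot resolve the transition between the phases. It is also too coarse for secrecy, where the total leakage matters.

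Several later and related results should be mentioned.

* At first order, the problem is one of channel resolvability [4], [5]. Bandemer, El Gamal and Kim [6, Lemma 1] give a first-order formula covering both phases in a memoryless multiuser setting.
* A one-sided, one-shot bound follows from Jensen's inequality (Hayashi [7]; see also [8]). Hayashi and Matsumoto [9] allow non-uniform messages and pairwise independent codewords.
* Exact exponents away from the transition appear in [10], [11]. Yu and Tan [11] also give direct and converse one-shot bounds for the Rényi divergence of order $1+s$. Their gap, $(\ln 2)/s$, diverges in the Shannon limit.
* At the transition, terms of order $\sqrt n$ are known for hashing [12], [13], which accounts for the square-root term in (1) for linear codes. Second-order results for resolvability in variational distance appear in [14], [15].
* Merhav [16] has recently studied the annealed free energy of the output distribution.
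* Under the error probability criterion, the normal approximation [17] was refined by Moulin [18] to within a few nats, under regularity conditions.

To our knowledge, none of these works determines the mutual information at the transition to within $O(1)$, or identifies its constant term.

Theorem 1 below replaces the theorem of [1] by a non-asymptotic formula whose only assumptions are finite alphabets and pairwise independent codewords. Theorem 2 evaluates it for memoryless systems. Theorem 3 treats the best code for a discrete memoryless channel (DMC). In general, its constant term is given in variational form and not in closed form. For memoryless sources and channels with a unique, non-degenerate optimal input, Corollary 1 determines exactly when the best code has the explicit constant of Theorem 2.

The paper is organized as follows. Section 2 fixes notation, and Section 3 collects probabilistic tools. Section 4 contains the main results and their proofs. Section 5 applies them to the wiretap channel, and Section 6 extends Theorem 1 to several users.

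## 2. Notation Conventions

Random variables are denoted by capital letters, their values by lower case letters, and their alphabets by calligraphic letters. Blocks are in bold face. All source and channel alphabets are finite, and logarithms are natural. We write $u^+=\max\{u,0\}$ and $E[A;B]=E[A1_B]$, and $h_2$ is the binary entropy function. The letters $c,c'$ denote positive constants that may change from line to line.

The quantities $I(\mathbf S;\mathbf Y)$ and $H(\mathbf S|\mathbf Y)$ refer to a given code. The operators $E$ and $\Pr$ also average over the code when it is random. For a distribution $p$ and a function $v$ on $\mathcal X$, we write $pv=\sum_xp(x)v(x)$. The unit vector of the letter $y$ in $\mathbb R^{\mathcal Y}$ is $e_y$.

The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\xi$ is a standard normal variable. We define
$$
\chi(t)=t\varphi(t),\qquad \Psi(u,\sigma)=E(u-\sigma\xi)^+=u\Phi(u/\sigma)+\sigma\varphi(u/\sigma),
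$$
with $\Psi(u,0)=u^+$. The function $\Psi$ is jointly convex, with partial derivatives $\Phi(u/\sigma)$ and $\varphi(u/\sigma)$.

## 3. Background

For a finite measure $\nu$ and a probability measure $\gamma$ on a Euclidean space, let $D(\nu\|\gamma)=\int r\ln r\,d\gamma$, where $r=d\nu/d\gamma$. It is infinite if there is no density. This divergence obeys the data processing inequality and the Donsker–Varadhan formula
$$
D(\nu\|\gamma)=\sup_f\Big\{\int f\,d\nu-\int e^{f-1}d\gamma\Big\}, \tag{2}
$$
where $f$ ranges over bounded continuous functions.

We use two classical limit theorems [19]. The first is the Berry–Esseen theorem. For a sum of independent, uniformly bounded variables with total variance $\sigma^2$, the distribution function is within $c/\sigma$ of the matching normal one.

The second is the multinomial local limit theorem. Let $\mathbf Y\sim q^n$ with $q>0$, and put $g=\sqrt n(\text{type of }\mathbf Y-q)$. Then $n^{(|\mathcal Y|-1)/2}\Pr\{g=u\}$ differs by $o(1)$ from the limiting Gaussian density at $u$, uniformly over lattice points $u$. The density is taken in the first $|\mathcal Y|-1$ coordinates.

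The first lemma says that a rarely present part of a partition function has little effect on the free energy, even if it carries much of the mean.

**Lemma 1.** *On a finite probability space, let $Z_0>0$ and $Z_1\ge0$. Let $F>0$ and $\eta\ge0$ be measurable with respect to a $\sigma$-field $\mathcal F$. Suppose that $\kappa>0$ and*
$$
E[Z_0|\mathcal F]\le F+\eta,\quad E[1/F]\le L,\quad E\eta\le\kappa,\quad EZ_1\le1,\quad \Pr\{Z_1>0\}\le\kappa .
$$
*Then $E\ln(Z_0+Z_1)\le E\ln F+(\sqrt{2L}+2)\sqrt\kappa$.*

*Proof.* We have $\ln(Z_0+Z_1)\le\ln(Z_0+\kappa)+\ln(1+Z_1/\kappa)$. By Jensen's inequality, the bound $\ln(1+x)\le\sqrt x$, and Cauchy–Schwarz,
$$
E\ln(Z_0+\kappa)\le E\ln F+E\sqrt{(\eta+\kappa)/F}\le E\ln F+\sqrt{2\kappa L}.
$$
Also, $\ln(1+x)\le2\ln(1+\sqrt x)\le2x^{1/4}$. Hölder's inequality therefore gives
$$
E\ln(1+Z_1/\kappa)\le2\kappa^{-1/4}(EZ_1)^{1/4}\Pr\{Z_1>0\}^{3/4}\le2\sqrt\kappa.\qquad\square
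$$

The second lemma is an Edgeworth expansion that needs no non-lattice condition. Expansions of this kind are known (see, e.g., [20]). We prove the version that we use.

**Lemma 2.** *Fix a finite family of finitely supported, zero-mean laws. Let $\Sigma$ be a sum of independent variables with laws in this family, with variance $\sigma^2$ and third moment $\mu_3$. Then, for all $u$,*
$$
\Big|E(u-\Sigma)^+-\Psi(u,\sigma)-\frac{\mu_3}{6\sigma^2}\chi(u/\sigma)\Big|\le\frac{c}{1+\sigma},
$$
*where $c$ depends only on the family, and the term with $\chi$ is zero if $\sigma=0$. In particular, $|E(u-\Sigma)^+-\Psi(u,\sigma)|\le c$.*

*Proof.* Since $|\mu_3|\le c\sigma^2$, only $\sigma\ge1$ needs attention. Let $\phi$ be the characteristic function of $\Sigma$. The signed density
$$
\sigma^{-1}\Big[\varphi-\frac{\mu_3}{6\sigma^3}\varphi'''\Big](z/\sigma)
$$
has mass one, mean zero, and Fourier transform $\phi_0(\omega)=e^{-\sigma^2\omega^2/2}[1+\mu_3(\mathrm i\omega)^3/6]$. Integrating $(u-z)^+$ against it gives the claimed approximation. Since
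$$
z^+=\frac z2+\frac1\pi\int_0^\infty\frac{1-\cos\omega z}{\omega^2}\,d\omega,
$$
the error is at most $\pi^{-1}\int_0^\infty|\phi-\phi_0|\,\omega^{-2}d\omega$.

For $\omega$ below a small fixed $\omega_0$, we have $\ln\phi=-\sigma^2\omega^2/2+\mu_3(\mathrm i\omega)^3/6+O(\sigma^2\omega^4)$. Hence
$$
|\phi-\phi_0|\le c(\sigma^2\omega^4+\sigma^4\omega^6)e^{-\sigma^2\omega^2/4},
$$
and this range contributes $O(1/\sigma)$.

Above $\omega_0$, the contribution of $\phi_0$ is exponentially small in $\sigma^2$. Some non-degenerate law occurs at least $c'\sigma^2$ times in the sum. If two of its atoms are at distance $d$, then $|\phi(\omega)|\le\exp\{-c'\sigma^2(1-\cos\omega d)\}$. The integral of this bound over each period is $O(1/\sigma)$, and the weight $\omega^{-2}$ makes the sum over periods converge. $\square$

## 4. Formulation, Main Results and Discussion

### 4.1 General ensembles

Let $\mathbf S\sim P$ be an arbitrary source, and let $W(\mathbf y|\mathbf x)$ be an arbitrary channel from $\mathcal X^n$ to $\mathcal Y^n$. The code $\{\mathbf X(\mathbf s)\}$ is drawn independently of the source. Its codewords are *pairwise* independent, and the law $M_{\mathbf s}$ of $\mathbf X(\mathbf s)$ may depend on $\mathbf s$.

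With $\mathbf X=\mathbf X(\mathbf S)$, the triple $(\mathbf S,\mathbf X,\mathbf Y)$ has the law $P(\mathbf s)M_{\mathbf s}(\mathbf x)W(\mathbf y|\mathbf x)$. Let $Q$ be its output marginal, and define
$$
h=-\ln P(\mathbf S),\qquad \imath=\ln\frac{W(\mathbf Y|\mathbf X)}{Q(\mathbf Y)},\qquad U=\imath-h,
$$
$$
F=\Pr\{U\le0\,|\,\mathbf Y\},\qquad \kappa=Ee^{-|U|}.
$$
These quantities involve one codeword only.

**Theorem 1.** *For every such source, channel and ensemble,*
$$
EI(\mathbf S;\mathbf Y)=E\min\{h,\imath\}-E[F\ln F]-R,\qquad 0\le R\le4\sqrt\kappa . \tag{3}
$$
*Moreover,*
$$
-\ln2\le EI(\mathbf S;\mathbf Y)-E\min\{h,\imath\}\le 1/e, \tag{4}
$$
*and neither constant in (4) can be improved.*

*Remark.* With fully independent codewords, the result also describes the typical code. For each $\mathbf s$,
$$
I(\mathbf S;\mathbf Y)=I(1\{\mathbf S=\mathbf s\};\mathbf Y)+(1-P(\mathbf s))\,I(\mathbf S;\mathbf Y|\mathbf S\ne\mathbf s).
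$$
Changing $\mathbf X(\mathbf s)$ affects only the first term, which lies in $[0,h_2(P(\mathbf s))]$. By McDiarmid's inequality, a deviation larger than $u$ from the mean has probability at most $2\exp\{-2u^2/\sum_{\mathbf s}h_2(P(\mathbf s))^2\}$. For fixed $u>0$ and a memoryless source of positive entropy, this is doubly exponentially small in $N$.

*Proof.* For $Q(\mathbf y)>0$, define the Boltzmann weights and the partition function
$$
z(\mathbf s,\mathbf y)=\frac{P(\mathbf s)W(\mathbf y|\mathbf X(\mathbf s))}{Q(\mathbf y)},\qquad Z(\mathbf y)=\sum_{\mathbf s}z(\mathbf s,\mathbf y).
$$
Given the code, the output law is $QZ$. Hence
$$
EI(\mathbf S;\mathbf Y)=E\imath-E\ln Z(\mathbf Y),\qquad E\ln Z(\mathbf Y)=\sum_{\mathbf y}Q(\mathbf y)E[Z(\mathbf y)\ln Z(\mathbf y)].
$$
Since $\min\{h,\imath\}=\imath-U^+$, the remainder in (3) is $R=E\ln Z(\mathbf Y)-EU^+-E[F\ln F]$. By Bayes' rule, for every function $f$,
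$$
E\sum_{\mathbf s}z(\mathbf s,\mathbf y)f(z(\mathbf s,\mathbf y))=E[f(e^U)\,|\,\mathbf Y=\mathbf y], \tag{5}
$$
where zero weights are omitted. Call a weight *light* if it is at most $1$, and *heavy* otherwise.

*Lower bound on $R$.* Let $Z_{\rm light}$ be the sum of the light weights at $\mathbf y$. The function $x\ln x$ is superadditive, so
$$
Z\ln Z\ge Z_{\rm light}\ln Z_{\rm light}+\sum_{\rm heavy}z\ln z.
$$
By (5), the last sum has mean $E[U^+|\mathbf Y=\mathbf y]$, and $Z_{\rm light}$ has mean $F(\mathbf y)$. Jensen's inequality now gives $R\ge0$.

*Upper bound on $R$.* Let $\mathcal F$ be generated by $(\mathbf S,\mathbf X,\mathbf Y)$. By pairwise independence, each $\mathbf X(\mathbf s)$ with $\mathbf s\ne\mathbf S$ still has the law $M_{\mathbf s}$ given $\mathcal F$. Write
$$
Z(\mathbf Y)=e^U+Z_\le+Z_>,
$$
where the last two terms collect the light and the heavy weights of the wrong messages. By (5),
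$$
E[Z_\le|\mathcal F]\le F,\qquad E[Z_>|\mathcal F]\le1-F,\qquad \Pr\{Z_>>0\}\le E[e^{-U};U>0]\le\kappa .
$$
The last bound uses $f(z)=z^{-1}1\{z>1\}$, which counts the heavy weights.

We apply Lemma 1 to $Z_0+Z_1=e^{-U^+}Z(\mathbf Y)$, with $\eta=e^{-|U|}$ and with the following $\tilde F$ in the role of $F$:

* On $\{U>0\}$, take $Z_0=e^{-U}Z(\mathbf Y)$, $Z_1=0$ and $\tilde F=1$.
* On $\{U\le0\}$, take $Z_0=e^U+Z_\le$, $Z_1=Z_>$ and $\tilde F=F$.

Then $E[1/\tilde F]\le2$ and $E\ln\tilde F=E[F\ln F]$. Thus $R\le4\sqrt\kappa$.

*The universal bounds.* The upper bound in (4) follows from $R\ge0$ and $-F\ln F\le1/e$. The lower bound is the Jensen argument of [7]–[9]:
$$
E\ln Z(\mathbf Y)\le E\ln(1+e^U)\le EU^++\ln2 .
$$

To see that $\ln2$ is sharp, take $2k$ equiprobable messages and a noiseless channel with $2k$ inputs. With probability $1/(2k)$, let the code be a uniformly random bijection. Otherwise, let it be a uniformly random map that is exactly two-to-one onto its image. Two given messages collide with probability $1/(2k)$, so by symmetry their codewords are independent and uniform. Here $h=\imath=\ln(2k)$, whereas $EH(\mathbf S|\mathbf Y)=(1-\frac1{2k})\ln2$. The sharpness of $1/e$ is shown in Example 1. $\square$

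*Discussion.* Let $\mathbf S\in\mathcal S^N$ and $n=\lambda N$. The variables $h-N\ln|\mathcal S|$, $\imath-n\ln|\mathcal Y|$ and $-\imath$ each exceed $u$ with probability at most $e^{-u}$. Thus $h/N$ and $\imath/N$ are uniformly integrable. Whenever they converge jointly in law, (4) shows that $EI(\mathbf S;\mathbf Y)/N$ converges to the expected minimum of their limits. No ergodicity is needed.

This contains the formula of [1]. In the notation of that paper,
$$
\imath=-\beta\mathcal E_C(\mathbf X,\mathbf Y)-\ln\sum_{\mathbf x}M(\mathbf x)e^{-\beta\mathcal E_C(\mathbf x,\mathbf Y)}.
$$
Under the concentration properties used there, $\imath/N$ tends to $\lambda[\beta\zeta'(\beta)-\zeta(\beta)]=-\lambda\phi(-\zeta'(\beta))$. In the paramagnetic phase, this is the smaller of the two limits.

The term $-E[F\ln F]$ has a physical meaning. At the transition, both phases occur with positive probability. When $U\le0$, the partition function does not reach its mean value $1$, because a fraction $1-F$ of that mean comes from heavy weights that are almost never present. The free energy is governed by the remaining fraction $F$.

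### 4.2 Memoryless systems

Let the source be memoryless, of length $N$. Let $V_S$ and $\tau_S$ be the variance and the third central moment of the self-information of one letter. We also allow a source that is uniform on a set of any size, with $V_S=\tau_S=0$.

Let $W$ be a DMC, and let the codewords be pairwise independent with law $p^n$. Denote the mean, variance and third central moment of the single-letter information density $\imath(X;Y)$ by $I_p$, $V_p$ and $\tau_p$. Put $j(y)=E[\imath(X;Y)|Y=y]$ and
$$
\mu=H(\mathbf S)-nI_p,\qquad\sigma^2=NV_S+nV_p,\qquad a=\frac\mu\sigma,\qquad\rho^2=\frac{n\operatorname{Var}j(Y)}{\sigma^2}\le 1 .
$$
Finally, let $\Gamma(a,1)=0$, and for $\rho<1$ let
$$
\Gamma(a,\rho)=-E\left[\Phi\Big(\frac{a-\rho\xi}{\sqrt{1-\rho^2}}\Big)\ln\Phi\Big(\frac{a-\rho\xi}{\sqrt{1-\rho^2}}\Big)\right].
$$

**Theorem 2.** *In this setting, as $\sigma\to\infty$, and with no restriction on the rate,*
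$$
EI(\mathbf S;\mathbf Y)=H(\mathbf S)-\Psi(\mu,\sigma)-\frac{n\tau_p-N\tau_S}{6\sigma^2}\chi(a)+\Gamma(a,\rho)+o(1). \tag{6}
$$

*Proof.* Write $U=\Sigma-\mu$. Then $\Sigma$ is a sum as in Lemma 2, with variance $\sigma^2$ and third moment $n\tau_p-N\tau_S$. Since $\min\{h,\imath\}=h-(\mu-\Sigma)^+$, Lemma 2 gives the first three terms of (6). By Berry–Esseen, $U$ falls in any unit interval with probability $O(1/\sigma)$. Hence $\kappa=O(1/\sigma)$.

It remains to show that $E[F\ln F]+\Gamma(a,\rho)\to0$. We may pass to a subsequence on which $a\to a_0\in[-\infty,\infty]$ and $\rho\to\rho_0$. If $a_0$ is infinite, then $EF$ tends to $0$ or $1$, and both terms vanish in the limit.

Otherwise, let $\Sigma_1=E[\Sigma|\mathbf Y]=\sum_l(j(Y_l)-I_p)$. Then $\Sigma_1/\sigma$ converges in law to $\rho_0\xi$. Given $\mathbf Y$, the difference $\Sigma-\Sigma_1$ is a sum of independent, bounded, centered terms. Its conditional variance has mean $(1-\rho^2)\sigma^2$ and variance $O(\sigma^2)$.

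If $\rho_0<1$, the Berry–Esseen theorem, applied given $\mathbf Y$, shows that $F$ converges in law to $\Phi((a_0-\rho_0\xi)/\sqrt{1-\rho_0^2})$. If $\rho_0=1$, Chebyshev's inequality shows that $F$ converges in law to $1\{\xi<a_0\}$. The claim follows because $x\ln x$ and $\Gamma$ are bounded and continuous. $\square$

*Example 1.* Take fair source bits and uniform $p$. For the BSC, $j$ is constant, so $\rho=0$ and $\Gamma=-\Phi(a)\ln\Phi(a)$. Bounded $\mu$ gives (1) for the ensemble. Letting $\Phi(a)\to1/e$ shows that the upper bound in (4) is sharp. For the BEC, $\imath(X;Y)$ is a function of $Y$, so $\rho=1$ and $\Gamma=0$. Both calculations also apply to uniformly random affine codes, whose codewords are pairwise independent.

### 4.3 The best code

Let $W$ be a DMC with capacity $C$, and let $I_n^*$ be the maximum of $I(\mathbf S;\mathbf Y)$ over all codes of length $n$. The source is again arbitrary.

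Let $q$ be the capacity-achieving output distribution. After deleting unreachable outputs, $q>0$. From now on, $\imath(x;y)=\ln[W(y|x)/q(y)]$. Denote its mean, variance and third central moment under $W(\cdot|x)$ by $d(x)$, $v(x)$ and $\tau(x)$.

Recall that $d(x)\le C$ for all $x$. An input law $p$ achieves capacity if and only if $pW=q$ and $p$ is supported on $\mathcal X^*=\{x:d(x)=C\}$. The dispersion $V$ is the minimum of $pv$ over these laws. Let $\Pi$ be the set of minimizers.

For $V>0$ we define a limiting problem. Put
$$
b(x)=\big(W(\cdot|x)-q,\ v(x)-V\big)\in\mathbb R^{\mathcal Y}\times\mathbb R ,
$$
and let $\mathcal K$ be the convex cone generated by $\{b(x):x\in\mathcal X^*\}$. This cone is closed. Let $\gamma$ be the centered Gaussian law with the covariance of $e_Y$, where $Y\sim q$.

Let $T$ be a real random variable. A *strategy* is a random triple $(p,m,w)$, jointly distributed with $T$, such that
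$$
p\in\Pi,\qquad (m,w)\in\mathcal K,\qquad E[|w|\varphi(T)]<\infty.
$$
Given $(T,p,m,w)$, draw a centered Gaussian pair $(G,\xi)$ whose covariance is that of
$$
\big(e_Y-W(\cdot|X),\ (\imath(X;Y)-C)/\sqrt V\big),\qquad (X,Y)\sim p\times W.
$$
Note that $\xi$ is standard normal and independent of $(T,p,m,w)$. Define
$$
\nu(\cdot)=\Pr\{\xi\le T,\ m+G\in\cdot\,\},\qquad \mathcal L(t,p,w)=\frac{w\varphi(t)}{2\sqrt V}+\frac{p\tau}{6V}\chi(t).
$$
The *cost* of the strategy is
$$
E\mathcal L(T,p,w)+D(\nu\|\gamma). \tag{7}
$$
Let $J(T)$ be the infimum of the cost over all strategies. It depends only on $W$ and on the law of $T$.

A strategy describes the composition of a codeword. The law $p$ is its limit. The variables $m$ and $w$ are its effects, on the scale $n^{-1/2}$, on the output type and on the information variance.

**Theorem 3.** *Let $W$ be any DMC.*

*(a) There is a constant $c$, depending only on $W$, such that for every source and every $n$,*
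$$
\big|I_n^*-H(\mathbf S)+E\Psi(h-nC,\sqrt{nV})\big|\le c .
$$

*(b) Let $V>0$. Consider any sequence of sources for which $T_n=(h-nC)/\sqrt{nV}$ converges in law to a real random variable $T$. Then $J(T)$ is finite, and*
$$
I_n^*=H(\mathbf S)-E\Psi(h-nC,\sqrt{nV})-J(T)+o(1).
$$

*(c) Let $V=0$, and put $F=\Pr\{h\ge nC\}$. Then, for every source and every $n$,*
$$
0\le E\min\{h,nC\}-F\ln F-I_n^*\le4\sqrt{Ee^{-|h-nC|}} .
$$

*Remark.* The use of $q^n$ as a reference measure is standard in converses for the error probability [17]. Perturbations of the input law of order $n^{-1/2}$ also affect the constant term under that criterion [18].

*Proof.* For a given code, define the excess equivocation
$$
\Delta_n=H(\mathbf S|\mathbf Y)-E\Psi(h-nC,\sqrt{nV}),
$$
and let $\Delta_n^*$ be its minimum over codes. Part (a) says that $|\Delta_n^*|\le c$, and part (b) says that $\Delta_n^*\to J(T)$.

Consider the ensemble $p^n$ with $p\in\Pi$. By (4), its mean equivocation is at most $E(h-\imath)^++\ln2$. Lemma 2, applied given $\mathbf S$, then yields $\Delta_n^*\le c$.

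**Step 1: a bound for every code.** Let $U_0=\sum_l\imath(X_l;Y_l)-h$. For every event $B$ and every function $f$ of the output,
$$
H(\mathbf S|\mathbf Y)\ge E[f-U_0;B]-E_{q^n}e^{f-1}. \tag{8}
$$
Indeed, $-\ln P(\mathbf S|\mathbf Y)=\ln[P_{\mathbf Y}(\mathbf Y)/q^n(\mathbf Y)]-U_0$ is non-negative, so restricting its expectation to $B$ can only lower it. We then bound $P_{\mathbf Y}(\mathbf y)$ from below by $\Pr\{B,\mathbf Y=\mathbf y\}$, and use $r\ln r\ge fr-e^{f-1}$.

Suppose that $V=0$. Taking $B=\{h\ge nC\}$ and $f=1+\ln F$ gives $H(\mathbf S|\mathbf Y)\ge E(h-nC)^++F\ln F$; the case $F=0$ is trivial. This is the left inequality in (c). For the ensemble $p^n$ with $p\in\Pi$, we have $\imath=nC$ almost surely, and $h$ is independent of $\mathbf Y$. Thus (3) gives the right inequality. This proves (c), and also (a) for $V=0$. From now on, $V>0$.

**Step 2: the cost of an atypical composition.** For a codeword of type $\pi$, put
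$$
(m,w)=\sqrt n\sum_x\pi(x)b(x),\qquad k=n(C-\pi d)\in[0,nC],\qquad\Omega=|m|^2+k .
$$
By duality in the linear program defining $V$, there is a vector $u$ with $u\cdot q=V$ and $v(x)\ge u\cdot W(\cdot|x)$ on $\mathcal X^*$. Hence, for all $x$,
$$
v(x)-V\ge u\cdot(W(\cdot|x)-q)-c\,(C-d(x)).
$$
It follows that $w\ge u\cdot m-ck/\sqrt n\ge-c\sqrt\Omega$.

Let $g=\sqrt n(\text{type of }\mathbf Y-q)$. Given the codeword, write
$$
g=m+G_n,\qquad\sum_l\imath(x_l;Y_l)=nC-k+\sqrt{nV}\,\xi_n .
$$
Here $G_n$ and $\xi_n$ are centered, and $E|G_n|^2\le1$.

Take $f=f_0(g)+\epsilon|g|^2$, with $f_0$ bounded and continuous and $0<\epsilon\le1/|\mathcal Y|$. With $B=\{f\ge U_0\}$, (8) becomes
$$
\Delta_n\ge E\Lambda_n(T_n,\pi)-E_{q^n}e^{f-1}, \tag{9}
$$
where $\pi$ is the type of the transmitted codeword and
$$
\Lambda_n(t,\pi)=E\big[f+k+\sqrt{nV}(t-\xi_n)\big]^+-\sqrt{nV}\,\Psi(t,1).
$$
Under $q^n$, Hoeffding's inequality gives $\Pr\{|g|^2>s\}\le2|\mathcal Y|e^{-2s/|\mathcal Y|}$. Thus $E_{q^n}e^{f-1}$ is bounded in $n$ and converges to $\int e^{f-1}d\gamma$.

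Since $|g|^2\ge|m|^2/2-|G_n|^2$, we have $f+k\ge\epsilon\Omega/2-\|f_0\|_\infty-|G_n|^2$. Lemma 2 and the convexity of $\Psi$ now give
$$
\begin{aligned}
\Lambda_n(t,\pi)&\ge-c+\Psi\big(\sqrt{nV}\,t+\epsilon\Omega/2,\ \sqrt{n\,\pi v}\big)-\Psi\big(\sqrt{nV}\,t,\sqrt{nV}\big)\\
&\ge-c+\frac\epsilon2\,\Omega\,\Phi(t)+\frac{w\varphi(t)}{\sqrt{\pi v}+\sqrt V}.
\end{aligned}
$$
The last term is at least $c'|w|\varphi(t)-c\sqrt\Omega\,\varphi(t)$. Since $\varphi^2/\Phi$ is bounded, $c\sqrt\Omega\,\varphi(t)$ is at most $\epsilon\Omega\Phi(t)/4$ plus a constant. Therefore
$$
\Lambda_n(t,\pi)\ge-c+c'\big[\Omega\,\Phi(t)+|w|\varphi(t)\big], \tag{10}
$$
with constants depending only on $W$, $\epsilon$ and $f_0$. With $f_0=0$ and $\epsilon=1/|\mathcal Y|$, the bounds (9) and (10) complete the proof of (a).

**Step 3: the converse in (b).** Take optimal codes along a subsequence that attains $\liminf\Delta_n^*$. By (a), (9) and (10), the expectation of $\Omega\Phi(T_n)+|w|\varphi(T_n)$ is bounded. Since $T_n$ is tight, so is $(T_n,\pi,m,w,k)$. After passing to a further subsequence and using Skorokhod's representation, we may assume that this vector converges almost surely. Denote its limit by $(T,p,m,w,k)$.

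Finiteness of the limit forces $pW=q$, $pd=C$ and $pv=V$. Thus $p\in\Pi$. The letters outside $\mathcal X^*$ contribute only $O(k/\sqrt n)$ to $(m,w)$, so the limit lies in $\mathcal K$. Fatou's lemma gives $E[|w|\varphi(T)]<\infty$. The limit is therefore a strategy.

Consider one convergent realization, with $t_n\to t$. Since $\sqrt{n\,\pi v}-\sqrt{nV}\to w/(2\sqrt V)$, Lemma 2 gives
$$
\sqrt{nV}\,\big[E(t_n-\xi_n)^+-\Psi(t_n,1)\big]\to\mathcal L(t,p,w). \tag{11}
$$
Restrict the expectation defining $\Lambda_n$ to $\{\xi_n\le t_n\}$, and use $f+k\ge f_0$. This shows that $\Lambda_n$ is at least the left side of (11) plus $E[f_0(g);\xi_n\le t_n]$. By the central limit theorem, the latter converges to $E[f_0(m+G);\xi\le t]$.

By (10), Fatou's lemma applies in (9), and it yields
$$
\liminf\Delta_n^*\ge E\mathcal L(T,p,w)+\int f_0\,d\nu-\int e^{f_0(u)+\epsilon|u|^2-1}\,d\gamma(u).
$$
Let $\epsilon\downarrow0$, and take the supremum over $f_0$. By (2), $\liminf\Delta_n^*\ge J(T)$. In particular, $J(T)<\infty$.

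**Step 4: reduction to strategies with finite moments.** Fix $p_0\in\Pi$. In the *i.i.d. strategy*, $p=p_0$, and $(m,w)$ is a centered Gaussian vector, independent of $T$, with the covariance of $b(X)$, $X\sim p_0$. Since $\sum_xp_0(x)b(x)=0$, the cone $\mathcal K$ contains the span of $\{b(x):p_0(x)>0\}$, so this is a strategy. By the law of total covariance, it satisfies $m+G\sim\gamma$.

Take any strategy of finite cost, and let $r=d\nu/d\gamma$. On the event $\{|m|+|w|>L\}$, replace it by an independent copy of the i.i.d. strategy. The new density is at most $r+1$, and it converges to $r$ in $L^1(\gamma)$ as $L\to\infty$. By dominated convergence, both terms of (7) converge to their original values.

It therefore suffices to bound $\limsup\Delta_n^*$ by the cost of a given strategy with $E|m|^4+Ew^2<\infty$.

**Step 5: the ensemble.** Couple the source with $(T,p,m,w)$ so that $T_n\to T$ in probability. Write $(m,w)=\sum_{x\in\mathcal X^*}\beta(x)b(x)$ with measurable coefficients $\beta(x)\ge0$, for example those of least Euclidean norm. Fix $\theta\in(0,1/2)$, and put $n_2=\lfloor\theta n\rfloor$ and $n_1=n-n_2$. Generate a word as follows.

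1. The first $n_1$ letters belong to $\mathcal X^*$, and their type is within $O(1/n)$ of
$$
\frac{\sqrt{n_1}\,p+\beta}{\sqrt{n_1}+\sum_x\beta(x)} .
$$
2. The other $n_2$ letters are i.i.d. with law $p_0$, independently of everything else.
3. The $n$ coordinates are permuted uniformly at random.

Let $M_{\mathbf s}$ be the conditional law of this word given $\mathbf S=\mathbf s$, and draw the codewords independently with these laws. Below, constants may depend on the strategy, but not on $\theta$ or $n$.

The type $\pi_1$ of the first block satisfies
$$
\sqrt{n_1}\sum_x\pi_1(x)b(x)=\frac{\sqrt{n_1}}{\sqrt{n_1}+\sum_x\beta(x)}\,(m,w)+O(n^{-1/2}).
$$
Let $(g^{(1)},\xi^{(1)})$ and $(g^{(2)},\xi^{(2)})$ be the analogues of $(g,\xi_n)$ for the two blocks, each normalized by its own length. Then $E|g|^4\le c$. By the central limit theorem,
$$
(T_n,g^{(1)},\xi^{(1)},g^{(2)},\xi^{(2)})\Rightarrow(T,m+G,\xi,G',\xi').
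$$
Here $(G',\xi')$ is independent of the other variables, $G'\sim\gamma$, and $\xi'$ is standard normal.

Put $\ell=\ln[Q(\mathbf Y)/q^n(\mathbf Y)]$, so that $U=U_0-\ell$ in Theorem 1. By permutation invariance, $\ell$ and $F$ are functions of $g$.

The output of the second block is i.i.d. with law $q$ and independent of the first block. Hence every output type has probability at most $c\,n_2^{-(|\mathcal Y|-1)/2}$ under $Q$. By Stirling's formula, its probability under $q^n$ is at least $c'n^{-(|\mathcal Y|-1)/2}e^{-c|g|^2}$. Thus $\ell\le c[\ln(1/\theta)+|g|^2]$ for large $n$. Since also $\Pr\{\ell<-s\}\le e^{-s}$, we obtain
$$
E\ell^2\le c\ln^2(1/\theta). \tag{12}
$$

It follows that $U/\sqrt{nV}\Rightarrow\xi_\theta-T$, where $\xi_\theta=\sqrt{1-\theta}\,\xi+\sqrt\theta\,\xi'$. This limit has no atom, so $\kappa\to0$. With $B=\{U\le0\}$, Theorem 1 gives
$$
\begin{aligned}
EH(\mathbf S|\mathbf Y)&=E[\ell-U_0;B]+E[F\ln F]+o(1)\\
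&\le E(-U_0)^++\big\{E[\ell;B]+E[F\ln F]\big\}+o(1).
\end{aligned}\tag{13}
$$

**Step 6: evaluation of (13).** We begin with the first term. The whole codeword has $k=0$, and its type $\pi$ converges to $(1-\theta)p+\theta p_0\in\Pi$. The variable $w_n=\sqrt n(\pi v-V)$ has bounded second moment. Jointly with $(T_n,\pi)$, it converges in law to $\sqrt{1-\theta}\,w+\sqrt\theta\,w'$, where $w'$ is centered and independent of $(T,p,w)$.

By Lemma 2, the left side of (11) is at most $c(1+|w_n|)$ in absolute value. We may therefore take expectations in (11), and we get
$$
E(-U_0)^+-E\Psi(h-nC,\sqrt{nV})\to E\mathcal L\big(T,(1-\theta)p+\theta p_0,\sqrt{1-\theta}\,w\big). \tag{14}
$$

In the braces of (13), we replace $B$ by $B'=\{\xi^{(1)}\le T_n\}$, and $F=\Pr\{B|g\}$ by $F'=\Pr\{B'|g\}$. The probability of $B\triangle B'$ converges to the probability that $T$ lies between $\xi$ and $\xi_\theta$. This is at most $c\sqrt\theta$. Indeed, $T$, $\xi+\xi_\theta$ and $\xi-\xi_\theta$ are independent, the second has a bounded density, and the third has variance $O(\theta)$.

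On $[0,1]$ we have $|x\ln x-y\ln y|\le\sqrt{|x-y|}$, because $\int_0^1(1+\ln u)^2du=1$. Also, $E|F-F'|\le\Pr\{B\triangle B'\}$. By (12) and Cauchy–Schwarz, the replacement changes the braces by at most $c\,\theta^{1/4}\ln(1/\theta)+o(1)$.

After the replacement, the braces equal $E_{q^n}[r_n(g)\ln r_n(g)]$, where
$$
r_n(u)=\frac{\Pr\{B',\,g=u\}}{q^n\{g=u\}},\qquad\text{that is,}\quad r_n(g)=F'e^{\ell}.
$$
Let $\nu_\theta$ be the image of $\nu$ under the Markov kernel $u\mapsto\sqrt{1-\theta}\,u+\sqrt\theta\,G'$. The event $B'$ does not involve the second block. Condition on the source and the first block, and apply the local limit theorem to the second block and to the denominator. Writing $\gamma(\cdot)$ for the density of $\gamma$, we find that for lattice points $u_n\to u$,
$$
r_n(u_n)\to\frac{E\big[\gamma\big((u-\sqrt{1-\theta}\,(m+G))/\sqrt\theta\big);\ \xi\le T\big]}{\theta^{(|\mathcal Y|-1)/2}\,\gamma(u)}=\frac{d\nu_\theta}{d\gamma}(u).
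$$
Hence, under $q^n$, the variable $r_n(g)$ converges in law to $(d\nu_\theta/d\gamma)(G')$.

Since $r_n\le e^\ell$, we have $E_{q^n}[r_n((\ln r_n)^+)^2]\le E\ell^2$. Thus $r_n\ln r_n$ is uniformly integrable, and
$$
E_{q^n}[r_n\ln r_n]\to D(\nu_\theta\|\gamma)\le D(\nu\|\gamma).
$$
The inequality is data processing, since the kernel preserves $\gamma$.

Some code is at least as good as the ensemble average. Combining the last display with (13) and (14), and letting $\theta\to0$, we see that $\limsup\Delta_n^*$ is at most the cost (7). Thus $\Delta_n^*\to J(T)$, and the limit is finite by (a). $\square$

We can now decide when the usual random coding ensemble is optimal. The function $j$ below is that of Section 4.2, for the input law $p_0$.

**Corollary 1.** *Let $V>0$. Suppose that the capacity-achieving input $p_0$ is unique and has support $\mathcal X^*$. Let the source be memoryless, with $(H(\mathbf S)-nC)/\sqrt n$ converging to a finite limit. Then, for pairwise independent codewords with law $p_0^n$, the gap $I_n^*-EI(\mathbf S;\mathbf Y)$ converges. Its limit is zero if and only if both*
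$$
v(x)\qquad\text{and}\qquad\bar j(x)=\sum_yW(y|x)j(y)
$$
*are constant on $\mathcal X^*$. In that case, $I_n^*$ is given by (6).*

*Proof.* Here $T$ is Gaussian, possibly degenerate. Under the i.i.d. strategy, $(m+G,\xi)$ is Gaussian and independent of $T$, with the covariance of $(e_Y,\imath(X;Y)/\sqrt V)$. Hence $E[\xi\,|\,m+G=u]=j\cdot u/\sqrt V$. The density
$$
r(u)=\frac{d\nu}{d\gamma}(u)=\Pr\{\xi\le T\,|\,m+G=u\}
$$
is thus a non-increasing function of $j\cdot u$, and it tends to zero as $j\cdot u\to\infty$.

The law of $r$ under $\gamma$ is the limit law of $F$ found in the proof of Theorem 2. Also, $E[w\varphi(T)]=0$. By Theorem 1 and Lemma 2, the ensemble mean of $\Delta_n$ therefore converges to the cost of the i.i.d. strategy. The gap converges to this cost minus $J(T)$.

Suppose that $v$ and $\bar j$ are constant on $\mathcal X^*$. Then every strategy has $p=p_0$, $w=0$ and $j\cdot m=0$. Consequently, $E\mathcal L$ and the image of $\nu$ under $u\mapsto j\cdot u$ are the same for all strategies. Data processing through this map gives a common lower bound on $D(\nu\|\gamma)$. The i.i.d. strategy attains it, because its density depends only on $j\cdot u$.

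Conversely, suppose that the i.i.d. strategy is optimal. Reweight the law of $(m,w)$ by $1+\epsilon A(m,w)$, where $A$ is bounded and has mean zero. Then $r$ becomes $r+\epsilon r'$, with $|r'|\le\|A\|_\infty r$ and $\int r'd\gamma=0$. The cost changes by $\epsilon E[A\Theta]+O(\epsilon^2)$, where
$$
\Theta=\frac{E\varphi(T)}{2\sqrt V}\,w+E[\ln r(m+G);\ \xi\le T\mid m].
$$
The variable $\Theta$ is integrable, since $\int r|\ln r|\,d\gamma\le1/e$. Optimality forces it to be almost surely constant.

The second term of $\Theta$ is non-positive, so the Gaussian variable $w$ is bounded below and hence degenerate. The second term is then itself constant. By monotone convergence, it tends to $-\infty$ as $j\cdot m\to\infty$, so $j\cdot m$ is degenerate too. Finally, $w$ and $j\cdot m$ have the variances of $v(X)$ and $\bar j(X)$ under $p_0$. $\square$

*Example 2.* The BSC and the BEC satisfy both conditions by symmetry. This proves (1) for the best code, as well as its counterpart for the BEC. For a Z-channel with crossover probability in $(0,1)$, the variance $v$ is zero at the noiseless input and positive at the other input. Its i.i.d. ensemble therefore loses a positive constant at the transition.

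## 5. Application to the Wiretap Channel

In Wyner's scheme [21], each message has a bin of $L$ codewords. The encoder sends the one with a uniformly random index $D$, independent of $\mathbf S$. Let all codewords be pairwise independent with a common law. In this section, $\mathbf Y$ and $\imath$ refer to the eavesdropper's channel.

The leakage is $I(\mathbf S;\mathbf Y)=I(\mathbf S,D;\mathbf Y)-I(D;\mathbf Y|\mathbf S)$, and Theorem 1 applies to each term. Since
$$
\min\{h+\ln L,\imath\}-\min\{\ln L,\imath\}=\min\{h,(\imath-\ln L)^+\},
$$
we obtain, for every source, channel and bin size,
$$
\Big|EI(\mathbf S;\mathbf Y)-E\min\{h,(\imath-\ln L)^+\}\Big|\le\ln2+1/e .
$$

Now consider the setting of Section 4.2, with a memoryless source of positive entropy, $n=\lambda N$ and $V_p>0$. Let $\ln L=nI_p+a\sqrt{nV_p}$, with $a$ bounded. For the pair $(\mathbf S,D)$, the variable $U$ has a negative mean of order $n$. By Hoeffding's inequality, $EU^+$, $E[1-F]$ and $\kappa$ tend to zero. Hence (3) gives $EI(\mathbf S,D;\mathbf Y)=nI_p+o(1)$.

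Applying Theorem 2 to the uniform source $D$, we find that the mean leakage is
$$
\sqrt{nV_p}\,\Psi(-a,1)+\frac{\tau_p}{6V_p}\chi(a)-\Gamma\Big(a,\sqrt{\operatorname{Var}j(Y)/V_p}\Big)+o(1).
$$
Bins of rate $I_p$ thus give a vanishing leakage rate, in agreement with [1], but their total leakage is $\sqrt{nV_p/(2\pi)}+O(1)$.

## 6. Extension to Multiuser Settings

Consider an arbitrary multiple access channel with $K$ independent sources and $K$ independent codebooks, each as in Section 4.1. Now $\mathbf S=(\mathbf S_1,\dots,\mathbf S_K)$. There is one phase for each set $A\subseteq[K]=\{1,\dots,K\}$, namely the set of users whose messages are identified by the output.

Let $W_A(\mathbf y|\mathbf x_A)$ be the ensemble-averaged law of the output given the inputs in $A$, and let $Q=W_\emptyset$. Define
$$
h_A=-\ln P(\mathbf S_A),\qquad\imath_A=\ln\frac{W_A(\mathbf Y|\mathbf X_A)}{Q(\mathbf Y)},\qquad U_A=\imath_A-h_A .
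$$
Let $\alpha$ be the set that maximizes $U_A$, with ties broken by a fixed ordering of the sets. Put
$$
F_A=\Pr\{\alpha=A\,|\,\mathbf S_A,\mathbf X_A,\mathbf Y\},\qquad\kappa=\sum_{\{A,B\}}Ee^{-|U_A-U_B|},
$$
where the sum is over unordered pairs of distinct sets.

**Theorem 4.** *In this setting,*
$$
EI(\mathbf S;\mathbf Y)=E\min_A\{h_A+\imath_{[K]}-\imath_A\}-\sum_AE[F_A\ln F_A]-R,
$$
*where $0\le R\le(2^{(K+1)/2}+2)\sqrt\kappa$. The first term on the right is always within $K\ln2$ of the left side.*

*Proof.* Define $z$ and $Z$ as before, so that $EI(\mathbf S;\mathbf Y)=E\imath_{[K]}-E\ln Z(\mathbf Y)$. Then
$$
R=E\ln Z(\mathbf Y)-EU_\alpha-E\ln F_\alpha,\qquad E[1/F_\alpha]\le2^K .
$$
Given the code and $\mathbf y$, every message tuple $\mathbf s$ has scores $U_A(\mathbf s_A)$ and a label $\alpha(\mathbf s)$, computed as if it had been sent. Its weight is $z=e^{U_{[K]}(\mathbf s)}$.

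Fix $B\subseteq A$ and values $(\mathbf s_B,\mathbf x_B,\mathbf y)$ of positive probability. For every function $f$ of $(\mathbf s_A,\mathbf x_A,\mathbf y)$, Bayes' rule gives
$$
E\sum_{\mathbf s_{A\setminus B}}e^{U_A(\mathbf s_A)}f=e^{U_B(\mathbf s_B)}\,E[f\,|\,\mathbf s_B,\mathbf x_B,\mathbf y]. \tag{15}
$$
On the left, the expectation is over the codebooks of the users in $A\setminus B$.

*Lower bound on $R$.* Split $Z$ into parts $Z_{A,\mathbf s_A}$, each collecting the tuples with label $A$ and a given $\mathbf s_A$. By (15), the mean of this part given the codewords of $\mathbf s_A$ is $e^{U_A}F_A$. Superadditivity and Jensen's inequality give
$$
E[Z\ln Z]\ge\sum_AE\sum_{\mathbf s_A}e^{U_A}F_A\,(U_A+\ln F_A).
$$
Averaging over $Q$ turns the right side into $\sum_AE[F_A(U_A+\ln F_A)]=EU_\alpha+E\ln F_\alpha$. Hence $R\ge0$.

*Upper bound on $R$.* Let $\mathcal F$ be generated by $(\mathbf S,\mathbf X,\mathbf Y)$. Call $\{k:\mathbf s_k=\mathbf S_k\}$ the *overlap* of a tuple $\mathbf s$. Given $\mathcal F$, the codewords of its wrong components are independent and keep their prior laws. Thus, for $f\ge0$, (15) remains valid as an upper bound when we condition on $\mathcal F$ and sum over wrong components only. In particular, the tuples with overlap $B$ have conditional mean total weight at most $e^{U_B}$.

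Let $e^{U_\alpha}Z_1$ be the total weight of the tuples with overlap $\alpha$ and a label other than $\alpha$. Let $e^{U_\alpha}Z_0$ be the rest of $Z(\mathbf Y)$. Then
$$
EZ_1\le1,\qquad E[Z_0|\mathcal F]\le F_\alpha+\eta,\qquad\eta=\sum_{B\ne\alpha}e^{U_B-U_\alpha},\qquad E\eta\le\kappa .
$$

Suppose that $Z_1>0$, and let $\mathbf s$ be a contributing tuple, with label $A\ne\alpha$. The tuples $\mathbf s$ and $\mathbf S$ have the same scores on subsets of $\alpha$, and $\alpha$ wins among those subsets. Hence $A\not\subseteq\alpha$. With $B=A\cap\alpha\subsetneq A$, the partial tuple $\mathbf s_A$ agrees with $\mathbf S_A$ exactly on $B$, and $U_A(\mathbf s_A)\ge U_B$.

For a fixed pair $B\subsetneq A$, apply (15) with $f=e^{-U_A}1\{U_A\ge U_B\}$. The expected number of such partial tuples is at most $E[e^{U_B-U_A};U_A\ge U_B]$. A union bound over the pairs gives $\Pr\{Z_1>0\}\le\kappa$. Lemma 1, with $L=2^K$, now bounds $R$ as claimed.

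Finally, Jensen's inequality gives both
$$
-E\ln F_\alpha\le K\ln2\qquad\text{and}\qquad E\ln Z(\mathbf Y)\le E\ln\sum_Be^{U_B}\le EU_\alpha+K\ln2.
$$
Together with $R\ge0$, these prove the last assertion. $\square$

*Comment.* The information about any group $B$ of users follows from
$$
I(\mathbf S_B;\mathbf Y)=I(\mathbf S;\mathbf Y)-I(\mathbf S_{B^c};\mathbf Y|\mathbf S_B).
$$
The mean of the last term is given by Theorem 4, applied to the users outside $B$ and the channel with output $(\mathbf Y,\mathbf X_B)$. The two-user formula of [1] is the first-order term in the phase where $\alpha=\emptyset$ in both applications.

Suppose that the channel is memoryless, the codewords have i.i.d. letters with laws that do not depend on the messages, and every source is memoryless with positive self-information variance. Then each difference $U_A-U_B$ has variance at least $c'N$, and Berry–Esseen gives $\kappa=O(N^{-1/2})$. In this case, Theorem 4 determines every $EI(\mathbf S_B;\mathbf Y)$ to within $O(N^{-1/4})$, in all phases and on all boundaries between them.
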